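\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Spike train statistics in two-dimensional Integrate-and-Fire networks with strong gap junctions: a Generalized Linear Model driven by critical multiplicative chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ conductance-based Integrate-and-Fire neurons on a two-dimensional torus, driven by independent Brownian noises and a supra-threshold current, and coupled to their neighbours by gap junctions of conductance $DN^2$. Reset is instantaneous. Chemical synapses and a contrast stimulus act on the time scale $1/N$ that separates the spikes of the population. Starting the network from the reset potential, we prove that any fixed number of spikes, timed from the first one, converges in law as $N\to\infty$. The limit is a Generalized Linear Model with an exponential nonlinearity, whose gain and filters are explicit functions of the biophysical parameters. It has two latent inputs: a Brownian motion, and a Gaussian multiplicative chaos generated by the gap junctions. This chaos is exactly critical, whatever the values of $D$, of the noise and of the current. We deduce that, in the limit, the probability that the first two spikes are less than $\delta$ apart decays more slowly than any power of $\delta$. The proof rests on a limit theorem, established here, for the space-time maxima of the two-dimensional lattice stochastic heat equation.
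\end{abstract}

\section{Introduction}

Gap junctions join retinal cells into extended two-dimensional electrical networks \cite{BV}. The spikes recorded from the retina are commonly described by maximum entropy models \cite{Sch} or by Generalized Linear Models (GLM) \cite{Pil}. In a GLM the firing intensity is the exponential of a filtered stimulus plus a filtered spike history, to which a latent common noise is sometimes added \cite{Vid}. These forms are postulated and then fitted. Large recordings also show signatures of criticality \cite{Tka}, whose origin is debated \cite{SNM,CMC}. One would like to know which statistical model a biophysical network with gap junctions actually produces.

Cofr\'e and Cessac \cite{CC}, extending \cite{Ces}, addressed this question for noisy conductance-based Integrate-and-Fire networks. They reduced it to an $N$-dimensional first passage problem, which they left unsolved, and proposed a Gaussian approximation at weak noise. They concluded that gap junctions invalidate the GLM, and asked how to tell apart the correlations due to the stimulus, to chemical synapses and to electric synapses. Other works on large networks with gap junctions take a mean-field limit on the complete graph \cite{OBH,HPRS}, or assume a firing intensity from the start \cite{DGLP}. Escape rates have been matched to threshold neurons as approximations \cite{PG}.

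The goal of this paper is to solve the first passage problem asymptotically, for a two-dimensional sheet with strong electric coupling. The gap conductance is $DN^2$. The leak, the noise and the supra-threshold current are fixed, there is no refractory period, and synapses and stimulus vary on the time scale $1/N$. On this scale we prove that the first $J$ spikes, for every $J$, converge to those of a point process with intensity
\begin{equation}\label{intro}
\exp\Big\{\beta\Big[\zeta(t)+U^{ext}(t,x)+\sum_{t_i<t}H(t-t_i,x,x_i)\Big]\Big\}\,Z(dt,dx),
\qquad \beta=\frac{\sqrt{32\pi D}}{\sigma_B}.
\end{equation}
Here $\sigma_B$ is the noise amplitude, $\zeta$ is a Brownian motion with drift, $U^{ext}$ is the filtered stimulus and $H$ is an explicit post-spike filter. The random measure $Z$ is a \emph{critical} Gaussian multiplicative chaos built on the stochastic heat equation.

This has three implications in the regime considered. The exponential GLM becomes exact once its latent inputs are included, although the neurons have a hard threshold. The stimulus, the chemical synapses and the noise shared through gap junctions contribute separate factors. Finally, the sheet reaches the critical point of multiplicative chaos with no adjustment of its constants, and this shows in the spikes as synchrony at all time scales. We know of no earlier connection between threshold networks and multiplicative chaos.

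The mechanism is that the sub-threshold noise is logarithmically correlated in space-time, and spikes are triggered by its highest peaks. Such maxima are well understood for branching random walks \cite{Aid}, for the planar free field \cite{BDZ,BL}, and for fields that are log-correlated in the Euclidean distance \cite{Mad,DRZ}. Critical chaos was constructed in \cite{DRSV}, and subcritical chaos of the stochastic heat equation appears in \cite{Gar}. Our field is log-correlated in the parabolic distance, and is discrete in space but continuous in time, so these theorems do not apply and we prove the one we need. We borrow the two-level barrier from \cite{Aid}, the separation into coarse and fine fields from \cite{BDZ}, and the $L^2$ treatment of the derivative martingale from \cite{Lac}. A further argument is needed because resets act back on the field: we must show that a peak cannot trigger two spikes.

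Section \ref{Smodel} defines the model. Section \ref{Ssol} solves the sub-threshold equation and states the theorem on maxima. Section \ref{Sstat} states and proves the main result, and section \ref{Scons} draws its consequences. The proofs that concern the Gaussian field are in the appendix.

\section{Model definition}\label{Smodel}

\subsection{Network and spike trains}

Let $\T=(\R/\Z)^2$, with the sup-distance $|\cdot|$. The $N=n^2$ neurons are the points of $\T_n=(n^{-1}\Z/\Z)^2$, and $x'\sim x$ means that $x'$ is one of the four neighbours of $x$. A spike is a point $z=(t,x)$, made of a time and a neuron. We use the parabolic distance
$$d(z,z')=\max\big(|t-t'|^{1/2},\,|x-x'|\big).$$
A ball of small radius $\varrho$ has volume of order $\varrho^4$. A \emph{box} is a product of three non-degenerate compact intervals in $\R\times\T$.

Throughout, $n$ is large. The positive constants $c,C$ do not depend on $n$ and may change from line to line. ``With high probability'' means with probability tending to $1$.

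\subsection{Membrane potential dynamics}

Below the threshold $\theta>0$ the potentials obey the equation of \cite{CC}, with unit capacity:
\begin{equation}\label{model}
\begin{split}
dV_x=\Big[&-g_L(V_x-E_L)-\sum_{x'}g_{xx'}(t)\big(V_x-E(x')\big)\\
&-\bar g\sum_{x'\sim x}(V_x-V_{x'})+i_0+i_1^n(Nt,x)\Big]dt+\sigma_B\,dW_x .
\end{split}
\end{equation}
The $W_x$ are independent Brownian motions. When $V_x$ reaches $\theta$, neuron $x$ spikes and $V_x$ is reset to $0$ at once. Simultaneous spikes, if any, are listed in an arbitrary order. At time $0$ all potentials are $0$ and no spike has occurred. We make the following assumptions.

\begin{itemize}
\item \emph{Gap junctions.} $\bar g=DN^2$, with $D>0$ fixed.
\item \emph{Leak, noise and mean current.} $g_L>0$, $E_L$, $\sigma_B>0$ and $i_0$ are fixed, and $\mu=i_0-g_L(\theta-E_L)>0$.
\item \emph{Chemical synapses.} $g_{xx'}(t)=G(x,x')\sum_{t'}\alpha(N(t-t'))$, where $t'$ runs over the spike times of $x'$. The functions $G\ge0$ and $E$ are continuous on $\T\times\T$ and $\T$. The profile $\alpha\ge0$ is continuous, bounded, integrable, and zero on $(-\infty,0]$.
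\item \emph{Stimulus.} $i_1$ is a continuous field on $\R\times\T$, bounded by a constant, with zero spatial mean. It may be random. It is independent of the noise and stationary in time. We denote by $i_1^n$ its restriction to $\T_n$, minus its average over $\T_n$. Still images and gratings drifting with a uniform phase are examples.
\end{itemize}

\subsection{Rescaled equation}

From now on time is measured in units of $1/N$. The successive spikes are denoted $z_i^n=(t_i^n,x_i^n)$. Put $U_x(t)=N(V_x(t/N)-\theta)$, so that $U\le0$ and the threshold is $0$. With new standard Brownian motions $W_x$,
\begin{equation}\label{resc}
\begin{split}
dU_x=\Big[&(D\Delta_n-\lambda)U_x+\mu+i_1^n+\sum_i(E(x_i^n)-\theta)G(x,x_i^n)\alpha(t-t_i^n)-\frac{g_xU_x}{N}\Big]dt\\
&+\sigma_B\,n\,dW_x-\theta N\,d\mathcal N_x .
\end{split}
\end{equation}
Here $\Delta_nU_x=N\sum_{x'\sim x}(U_{x'}-U_x)$, $\lambda=g_L/N$, $g_x(t)=\sum_iG(x,x_i^n)\alpha(t-t_i^n)$, and $\mathcal N_x$ counts the spikes of $x$.

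\subsection{Remarks}

\begin{itemize}
\item Unlike \cite{CC}, we keep exact spike times, have no refractory period, and do not reset the noise at spikes.
\item The scaling $\bar g\propto N^2$ is the one for which charge crosses the sheet in a time comparable to the interval between two spikes of the population.
\item The proofs use only (\ref{resc}) and the fact that $\lambda\log n\to0$. They therefore apply to any time unit $\tau=o(1/\log n)$ in place of $1/N$, provided that $\bar g=DN/\tau$ and that $\sigma_B^2$, $\mu$, $i_1$ and $G$ are divided by $N\tau$. For $\tau\gg1/N$ this is a weak noise regime.
\end{itemize}

\section{Solutions of the sub-threshold equation}\label{Ssol}

\subsection{The flow}

Let $P_t^n=e^{t(D\Delta_n-\lambda)}$, with kernel $p_t^n=NP_t^n\mathbf 1_{\{0\}}$. Let $p_t$ be the kernel of $e^{tD\Delta}$ on $\T$, with $p_t=0$ for $t\le0$. We use the following standard facts on the continuous-time random walk.

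The operator $P^n_t$ is a positive contraction for the sup norm, and $\|P_t^nf\|_\infty\le Ce^{-ct}\|f\|_\infty$ if $f$ has zero mean. We have $p_t^n\le C(1+1/t)$. The difference $p^n-p$ tends to $0$ uniformly on compact subsets of $([0,\infty)\times\T)\setminus\{0\}$. Finally, forcing the walk along a shortest path gives, for $t\ge 0$ and $d((t,x),0)\le R/n$,
\begin{equation}\label{plow}
p_t^n(0)\ge c_RN,\qquad p_t^n(x)\ge c_RN\min(1,Nt)^{2R}.
\end{equation}

\subsection{Membrane potential decomposition}

The Fourier modes of the noise are independent. The constant mode drives the process
$$d\chi_n=(\mu-\lambda\chi_n)\,dt+\sigma_B\,d\overline W,\qquad \chi_n(0)=-N\theta,\qquad \overline W=n^{-1}\sum_xW_x.$$
The other modes are indexed by $q\in\Z^2\cap(-n/2,n/2]^2$, $q\ne0$, and relax at the rates
$$a_q=4DN\big(\sin^2(\pi q_1/n)+\sin^2(\pi q_2/n)\big)+\lambda .$$
Extend the noises to negative times. The stationary response of these modes to the noise is $\nu\phi_n$, where $\phi_n$ is a centred Gaussian field independent of $\chi_n$, and
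\begin{equation}\label{cov}
\nu=\frac{\sigma_B}{\sqrt{4\pi D}},\qquad
\EE[\phi_n(0)\phi_n(t,x)]=2\pi D\sum_{q}\frac{e^{-a_q|t|}}{a_q}\cos(2\pi q\cdot x).
\end{equation}

Define the filtered stimulus and, for $t>0$, the post-spike filter by
\begin{align}
U^{ext}(t,\cdot)&=\int_0^\infty p_r*i_1(t-r,\cdot)\,dr,\label{Uext}\\
H(t,x,x')&=-\theta\,p_t(x-x')+(E(x')-\theta)\int_0^t\alpha(r)\,\big(p_{t-r}*G(\cdot,x')\big)(x)\,dr,\label{H}
\end{align}
with $H=0$ for $t\le0$. Let $U_n^{ext}$ and $H_n$ be their lattice versions, built with $p^n$ and $i_1^n$. The field $U_n^{ext}$ and the synaptic term of $H_n$ are uniformly bounded, and converge locally uniformly to their continuous counterparts. Variation of constants gives
\begin{equation}\label{dec}
U_x(t)=\chi_n(t)+\nu\phi_n(t,x)+U_n^{ext}(t,x)+\sum_{t_i^n\le t}H_n(t-t_i^n,x,x_i^n)+\mathcal E_1+\mathcal E_2,
\end{equation}
where
$$\mathcal E_1=-P_t^n\big(\nu\phi_n(0,\cdot)+U_n^{ext}(0,\cdot)\big),\qquad
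\mathcal E_2=-\frac1N\int_0^tP^n_{t-r}(gU)(r)\,dr\ \ge0 .$$

\subsection{The peaks of the noise}\label{Speaks}

We split $\phi_n$ into scales. We also allow $n=\infty$, in which case $\T_n=\T$, $q\in\Z^2\setminus\{0\}$ and $a_q=4\pi^2D(q_1^2+q_2^2)$. The covariance (\ref{cov}) equals $\int_0^\infty\cC_s\,ds$, where the kernels
$$\cC_s(t,x)=2\pi D\,(s-|t|)_+\sum_qa_qe^{-a_qs}\cos(2\pi q\cdot x)$$
are positive definite. Let $r(s)=\int_s^\infty\cC_{s'}(0)\,ds'$ and $T=r(0)$. Let $s(r)$ be the inverse function, and put $\rho_r=\cC_{s(r)}/\cC_{s(r)}(0)$. We denote by $X_r(z)$ the continuous centred Gaussian field with
$$\EE[X_r(z)X_{r'}(z')]=\int_0^{r\wedge r'}\rho_u(z-z')\,du .$$
It has independent increments in $r$, and $r\mapsto X_r(z)$ is a standard Brownian motion. For finite $n$, the field $X_T$ has the law of $\phi_n$. For $n=\infty$ we have $T=\infty$.

The critical parameter of multiplicative chaos in dimension $4$ is
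$$\gamma=\sqrt8 .$$

\begin{theorem}\label{Tmax}
\begin{itemize}
\item[(i)] For $n=\infty$, the measures $(\gamma k-X_k(z))\,e^{\gamma X_k(z)-4k}\,dz$ converge almost surely, as $k\to\infty$, to a locally finite positive measure $Z$ on $\R\times\T$, called the critical chaos. Its law is translation invariant. Almost surely, $Z$ charges every box and no set $\{t\}\times\T$.
\end{itemize}
Moreover, there are numbers $m_n=\gamma\log n-\frac3{2\gamma}\log\log n+O(1)$ with the following properties.
\begin{itemize}
\item[(ii)] For finitely many boxes $K_i$ with disjoint interiors, and real numbers $h_i$,
$$\PP\Big[\max_{K_i}\phi_n\le m_n+h_i\ \text{ for all }i\Big]\longrightarrow\EE\exp\Big(-\sum_ie^{-\gamma h_i}Z(K_i)\Big).$$
\item[(iii)] $\PP[\max_{[0,1]\times\T_n}\phi_n\ge m_n+h]\le Ce^{-h/2}$ for all $h$.
\item[(iv)] Fix $t_*,\kappa>0$. The probability that $\phi_n\ge m_n-\kappa$ at two points $z,z'$ of $[0,t_*]\times\T_n$ with $R/n<d(z,z')<1/R$ tends to $0$, when $n\to\infty$ and then $R\to\infty$.
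\end{itemize}
\end{theorem}

The proof is given in the appendix.

\section{Spike train statistics}\label{Sstat}

\subsection{The limit process}

Let $\zeta$ be a Brownian motion with drift $\mu$ and variance $\sigma_B^2$ \emph{issued from $-\infty$}. It is obtained by concatenating independent first passage pieces from $j$ to $j+1$, $j\in\Z$, with the first passage at $0$ placed at time $0$. Take $\zeta$, $i_1$ and $Z$ independent. Given spikes $z_i=(t_i,x_i)$, set
$$w(t,x)=\zeta(t)+U^{ext}(t,x)+\sum_{t_i<t}H(t-t_i,x,x_i),\qquad \beta=\frac\gamma\nu=\frac{\sqrt{32\pi D}}{\sigma_B}.$$
The limit process is the point process with intensity (\ref{intro}). This means that, given $(\zeta,i_1,Z)$, its first $J$ spikes have the law
\begin{equation}\label{lik}
\exp\Big(\beta\sum_{i=1}^Jw(z_i)-\int_{t<t_J}e^{\beta w}\,dZ\Big)\,Z(dz_1)\cdots Z(dz_J),\qquad t_1<\dots<t_J.
\end{equation}

\begin{theorem}\label{Tmain}
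Under the assumptions of section \ref{Smodel}, formula (\ref{lik}) defines a consistent family of probability laws. For every $J$, as $n\to\infty$,
$$\big(t_i^n-t_1^n,\ x_i^n\big)_{1\le i\le J}\ \longrightarrow\ \big(t_i-t_1,\ x_i\big)_{1\le i\le J}\quad\text{in law}.$$
At the time of each of these spikes, the mean potential of the network is
\begin{equation}\label{meanV}
\theta-\frac\nu N\Big(\gamma\log n-\frac3{2\gamma}\log\log n+O_\PP(1)\Big).
\end{equation}
If there is no excitatory synapse, that is if $E\le\theta$, then $t_J\to\infty$. In that case the whole spike train, timed from its first spike, converges in law for the vague topology.
\end{theorem}

The rest of this section is devoted to the proof.

\subsection{The limit process as a threshold model}\label{Sthin}

We use the classical Poisson embedding of point processes (see e.g.\ \cite{BM}). Given $Z$, let $\Pi$ be a Poisson process of \emph{peaks} $(z,h)$ with intensity $Z(dz)\,\gamma e^{-\gamma h}dh$, independent of $(\zeta,i_1)$. In a bounded time interval there are finitely many peaks above any height. By Theorem \ref{Tmax}(i), no two peaks have the same time. Theorem \ref{Tmax}(ii) says that the maxima of $\phi_n-m_n$ over boxes converge jointly in law to the heights of the highest peaks in these boxes. Hence the tail bound (iii) holds for the peaks as well.

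Let $w_i$ be the function $w$ computed with the first $i$ spikes only, and let $t_0=-\infty$. Define $z_{i+1}$ as the location of the first peak after time $t_i$ such that
\begin{equation}\label{accept}
\nu h+w_i(z)\ge0 .
\end{equation}

We check that this peak exists. Let $\tau_j$ be the first passage time of $\zeta$ at $-j$. On $[\tau_{j+1},\tau_j]$ we have $w_0\le C-j$. This interval has mean length $1/\mu$ and is independent of $\Pi$. Covering it with unit intervals and using (iii), we get
\begin{equation}\label{early}
\PP[\text{some peak before $\tau_L$ has }\nu h+w_0\ge0]\le\sum_{j\ge L}(1+1/\mu)\,Ce^{-cj}\le Ce^{-cL}.
\end{equation}
As $H$ is bounded above, only finitely many peaks satisfy (\ref{accept}) before any given time. On the other hand $w_i(t,\cdot)\to+\infty$ as $t\to\infty$, and $Z([0,\infty)\times\T)=\infty$ by stationarity and positivity. So infinitely many peaks satisfy (\ref{accept}), and $z_{i+1}$ is well defined. If $E\le\theta$ then $w_i\le w_0$, and therefore $t_J\to\infty$.

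Since heights have a density, the inequality (\ref{accept}) is almost surely strict at $z_{i+1}$. Since $\int_{-w/\nu}^\infty\gamma e^{-\gamma h}dh=e^{\beta w}$, the Mecke formula shows that $(z_1,\dots,z_J)$ has the law (\ref{lik}).

\subsection{The approach to the threshold}

Put $\zeta_n=\chi_n+\nu m_n$ and $\tau^n_j=\inf\{t\ge0:\zeta_n(t)\ge-j\}$. Let $\cG_{n,L}$ be the event that the network has no spike up to time $\tau_L^n$.

With high probability, for $t\le\log n$, we have $\chi_n\le-N\theta/2$ and, by (iii) and symmetry, $|\phi_n|\le C\log n$. There is then no spike before time $\log n$, and after that time $|\mathcal E_1|\le Cn^{-c}\log n$. The drift of $\zeta_n$ is at least $\mu$ as long as $\zeta_n\le0$, so $\EE[\tau^n_j-\tau^n_{j+1}]\le1/\mu$. The argument that gave (\ref{early}), applied to (\ref{dec}), yields
\begin{equation}\label{earlyn}
\limsup_n\PP[\cG_{n,L}^c]\le Ce^{-cL}.
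\end{equation}

Fix $L$, $J$ and $t_*>0$, and move the origin of time to the stopping time $\tau^n_L$. This time is independent of $(\phi_n,i_1)$. The shifted fields $\phi_n$ and $i_1$ therefore keep their joint law and remain independent of $\zeta_n$. Since $\lambda m_n\to0$, the shifted process $\zeta_n$ converges in law, locally uniformly, to a Brownian motion with drift $\mu$ and variance $\sigma_B^2$ started from $-L$.

We now bound $\mathcal E_2$ on $\cG_{n,L}$, up to the time $t_*\wedge t_J^n$. Since $\mathcal E_2\ge0$ and $U\le0$, we have $|U|\le|U-\mathcal E_2|$. By (\ref{dec}), with high probability,
$$|U_x(t)|\le C\log n+\theta\sum_{t_i^n\le t}p^n_{t-t_i^n}(x-x_i^n).$$
Moreover $g\le C$, $g$ vanishes before the first spike, and $\int_0^tP^n_{t-r}p^n_r\,dr=t\,p_t^n\le C$. Thus $\mathcal E_2\le C(\log n)/N$. On $\cG_{n,L}$, and for $0\le t\le t_*\wedge t^n_J$, we obtain
\begin{equation}\label{dec2}
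U_x(t)=\nu\big(\phi_n(t,x)-m_n\big)+\zeta_n(t)+U_n^{ext}(t,x)+\sum_{t_i^n\le t}H_n(t-t_i^n,x,x_i^n)+o(1),
\end{equation}
where $o(1)$ tends to $0$ uniformly, in probability.

\subsection{At most one spike per peak}

A peak of $\phi_n$ extends over several neurons, and could a priori make several of them fire. The next lemma rules this out.

\begin{lemma}\label{Lone}
The probability that $\cG_{n,L}$ occurs, and that $d(z_i^n,z_{i+1}^n)<1/R$ for some $i<J$ with $t^n_{i+1}\le t_*$, tends to $0$ when $n\to\infty$ and then $R\to\infty$.
\end{lemma}

\begin{proof}
We work on $\cG_{n,L}$ and up to the time $t_*\wedge t_J^n$. Fix $\varepsilon>0$. For $M$ large, outside an event of probability $\varepsilon$, the first term of (\ref{dec2}) is at most $M$, and so is the sum of the other terms when the resets $-\theta p^n$ are left out. Call a point \emph{high} if $\phi_n\ge m_n-(M+1)/\nu$ there. Every point where $U$, or its left limit, is at least $-1$ is then high.

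For $R$ large, by Theorem \ref{Tmax}(iv), outside another event of probability $\varepsilon$, two high points are at distance at most $R/n$ or at least $1/R$. The high points then form at most $CR^4$ clusters, each of diameter at most $R/n$. By (i) and (ii), with high probability none of them has a time in $[0,4R^2/N]$. We assume all this, and put $Y=-U\ge0$.

\emph{Two close spikes force two neurons to be near the threshold together.} Suppose that $d(z_i^n,z_{i+1}^n)<1/R$, and write $x=x_i^n$, $x'=x^n_{i+1}$, $\delta=t^n_{i+1}-t^n_i$. Both spikes are high, so their distance is at most $R/n$. Equation (\ref{dec2}) at the second spike gives $\theta p_\delta^n(x'-x)\le2M$. By (\ref{plow}), this forces $x'\ne x$ and $N\delta\le CN^{-1/(2R)}$.

Since the neighbours of a neuron have $Y\ge0$, equation (\ref{resc}) shows that, for every neuron $x$,
\begin{equation}\label{super}
dY_x=-(CNY_x+C)\,dt-\sigma_Bn\,dW_x+d(\text{a non-decreasing process}).
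\end{equation}
Fix $\eta\in(0,1)$. For $Y_{x'}$ to go from $\eta/2$ down to $0$ within a time $CN^{-1-1/(2R)}$, the process $\sigma_BnW_{x'}$ must move by $\eta/4$ within that time. The probability that this happens to some neuron before $t_*$ is at most $N^C\exp(-cN^{1/(2R)})$. So, with high probability, $Y_{x'}(t_i^n-)\le\eta/2$. The vector $\mathbf Y=(Y_x,Y_{x'})$ then has Euclidean norm $\|\mathbf Y\|\le\eta$ just before $t_i^n$.

The point $(t_i^n-4R^2/N,x)$ is at distance $2R/n$ from $z^n_i$, so it is not high. Hence $\|\mathbf Y\|>1$ at that time. As $\|\mathbf Y\|$ has no downward jump, it takes the value $1$ in between.

\emph{This is unlikely.} For each pair of distinct neurons at distance at most $R/n$, call \emph{attempts} the successive first times at which $\|\mathbf Y\|=1$, each being taken at least $1/N$ after the previous one. Attempts occur at high points, so there are at most $C_R$ of them over all pairs. By the previous step, one of them is followed within a time $(4R^2+1)/N$ by a visit of $\|\mathbf Y\|$ to $\eta$.

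List the attempts of all pairs in chronological order, ties being broken by a fixed rule. They are stopping times. Let $f(y)=\log(1+\|y\|^{-2})$ on the positive quadrant. This function is non-increasing in each coordinate, and
$$\Delta f\le4,\qquad -y\cdot\nabla f\le2,\qquad \|\nabla f\|\le2/\|y\| .$$
By (\ref{super}) and It\^o's formula, $f(\mathbf Y(t))-(CN+C/\eta)t$ is a supermartingale from any attempt until $\|\mathbf Y\|$ reaches $\eta$. For large $n$, a given attempt therefore leads to $\eta$ in the allowed time with probability at most $C_R/\log(1+\eta^{-2})$. We sum over the first $C_R$ attempts and let $\eta\to0$. The upper limit in $n$ of the probability in the lemma is thus at most $2\varepsilon$.
\end{proof}

\subsection{Convergence of the spikes}

Move the origin of time of the limit process to $\tau_L$. By Skorokhod's theorem we can realize all the networks and the limit process on one probability space, with the same shifted stimulus, so that the following holds almost surely. First, $\zeta_n\to\zeta$ locally uniformly on $[0,\infty)$. Second, for every box with rational corners, the maximum of $\phi_n-m_n$ tends to the height of the highest peak in the box.

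Let $h(z)$ be the height of the peak at $z$, or $-\infty$ if there is none. Shrinking boxes to a point, we obtain two properties.
\begin{itemize}
\item[(a)] If $z^n\to z$, then $\limsup_n(\phi_n(z^n)-m_n)\le h(z)$.
\item[(b)] For each peak $(z,h)$ there is a sequence $z^n\to z$ with $\phi_n(z^n)-m_n\to h$.
\end{itemize}

We work on $\cG_{n,L}\cap\{0<t_1,\ t_J<t_*\}$, and show by induction that $z_i^n\to z_i$ in probability for $i\le J$. Assume this up to some rank $i\ge0$, $i<J$. Along a subsequence, these convergences and that of the error term in (\ref{dec2}) hold almost surely. The terms of (\ref{dec2}) other than the first, computed with $i$ spikes, then tend to $w_i$ locally uniformly away from $z_1,\dots,z_i$. The function $w_i$ is continuous away from these points.

Apply (b) to the peak at $z_{i+1}$, where (\ref{accept}) is strict. Since $U$ cannot be positive, $\limsup_n t^n_{i+1}\le t_{i+1}$. Let $z$ be a limit point of $z_{i+1}^n$ other than $z_i$. Its time lies in $[t_i,t_{i+1}]$. By (a) and (\ref{dec2}), it carries a peak that satisfies (\ref{accept}). Distinct peaks have distinct times, so $z=z_{i+1}$.

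Thus the distance from $z^n_{i+1}$ to $\{z_i,z_{i+1}\}$, or to $z_1$ if $i=0$, tends to $0$ in probability. Lemma \ref{Lone} excludes $z_i$, and the induction is complete.

We finally let $t_*\to\infty$ and then $L\to\infty$, using (\ref{early}) and (\ref{earlyn}). This proves the convergence in law. By (\ref{dec2}) the spatial mean of $U$ at these spikes is $-\nu m_n+O_\PP(1)$, which is (\ref{meanV}). Theorem \ref{Tmain} is proved. \qed

\section{Consequences}\label{Scons}

\subsection{The GLM and the sources of correlations}

Given the latent inputs $\zeta$ and $Z$, formula (\ref{lik}) is the likelihood of a GLM. Its exponent is an explicit continuous-time counterpart of the Gibbs potential sought in \cite{CC}. The exponential nonlinearity comes from the law of the heights of the peaks. The intensity is a product of factors, each with its own origin.

\begin{itemize}
\item The stimulus enters through $e^{\beta U^{ext}}$. The receptive field is the heat kernel of the electrical sheet.
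\item Chemical synapses enter through the second term of (\ref{H}). This term is bounded and continuous.
\item Gap junctions carry each reset to the other neurons. This gives the singular inhibitory filter $-\theta p_t$.
\item Gap junctions also turn independent noises into the common input $e^{\beta\zeta}Z$. This factor is present with no stimulus and no chemical synapse.
\end{itemize}

So the objection of \cite{CC} to the GLM is, in this regime, entirely accounted for by a latent common input, of the kind used empirically in \cite{Vid}. Theorem \ref{Tmain} gives its law.

\subsection{Criticality and synchrony}

The constants $D$ and $\sigma_B$ change the gain $\beta$ and the amplitude $\nu$ of the voltage noise. However, the product $\beta\nu$, which is the parameter of the chaos, is always $\sqrt8$. The reason can be read in (\ref{meanV}): the current raises the mean potential until the highest peaks of the noise touch the threshold, and this is the level at which the chaos is critical. We use the word critical in this sense only, and claim nothing about the specific heat measured in \cite{Tka}.

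The following result, proved at the end of the appendix, shows that criticality is visible in the spikes.

\begin{theorem}\label{Tsync}
For the limit process of Theorem \ref{Tmain} there is a constant $C$ such that, for all small $\delta$,
$$\PP[t_2-t_1<\delta]\ \ge\ \exp\big(-C(\log 1/\delta)^{2/3}\big).$$
The same bound therefore holds for $\liminf_n\PP[t^n_2-t^n_1<\delta]$.
\end{theorem}

In a point process whose total conditional intensity is bounded, this probability is $O(\delta)$. No such model, and in particular no GLM with bounded intensity, reproduces the limit. This bears on the question of binning raised in \cite{CC}: shrinking the bins separates the first two spikes more slowly than any power of the bin size.

\section{Conclusion}

We have obtained the asymptotic joint law of the spikes of a two-dimensional Integrate-and-Fire network with strong gap junctions, chemical synapses and a stimulus. It is an exponential GLM whose baseline is a critical multiplicative chaos.

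The result concerns an arbitrary but fixed number of spikes after the onset of activity. We have not proved the convergence of the stationary spike train, which would require a control of large bursts that is uniform in $N$. The effect of a refractory period, and the speed of convergence, which matters for a comparison with retinal data, also remain open.

\appendix
\section{Appendix: Maxima of the noise and critical chaos}

We fix $t_*\ge1$ and set $K=[0,t_*]\times\T_n$. Constants may depend on $t_*$. Let $\cF_r$ be the $\sigma$-field generated by $X$ up to the scale $r$. Put
$$S_r(z)=\gamma r-X_r(z),\qquad \ell=\frac3{2\gamma}\log T,\qquad m^\circ=\gamma T-\ell .$$
Thus $e^{\gamma\ell}=T^{3/2}$, and $X_T\ge m^\circ+h$ means $S_T\le\ell-h$. The points of $N^{-1}\Z\times\T_n$ are called \emph{lattice points}. Statements that involve $\ell$, $m^\circ$ or lattice points concern finite $n$ only.

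\subsection{Covariance estimates}

\begin{lemma}\label{Lcov}
Write $d=d(z,z')$. Uniformly in $n\le\infty$:
\begin{itemize}
\item[(a)] $T=\log n+O(1)$, $r(1)\le C$, and $s(r)\le Ce^{-2r}$ for $r\ge r(1)$;
\item[(b)] $\EE(X_r(z)-X_r(z'))^2\le Ce^{2r}d^2$;
\item[(c)] $\int_b^T|\rho_r(z-z')|\,dr\le C$ if $d\ge e^{-b}$;
\item[(d)] the restrictions of $(X_r-X_k)_{r\ge k}$ to two sets whose times are at least $s(k)$ apart are independent.
\end{itemize}
For fixed $k$, the field $(X_r(z))_{r\le k}$ converges in law, locally uniformly, to the field with $n=\infty$.
\end{lemma}

\begin{proof}
We have $a_q\asymp|q|^2$ and $a_q=4\pi^2D(q_1^2+q_2^2)+O(1+|q|^4/N)$. Hence, for $s\le1$,
$$r(s)=2\pi D\sum_q(s+a_q^{-1})e^{-a_qs}=-\tfrac12\log(s+n^{-2})+O(1),$$
which gives (a). Next,
$$\cC_s(0)-\cC_s(t,x)\le C\sum_qa_qe^{-a_qs}\big(|t|+s|q|^2|x|^2\big).$$
The integral of the right-hand side over $[s,\infty)$ is at most $Cd^2\sum_qe^{-a_qs/2}\le Cd^2\min(1/s,n^2)$. Taking $s=s(r)$ gives (b).

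For (c) we may assume $b\ge r(1)$. We must bound $\int_0^{s(b)}|\cC_s(t,x)|\,ds$, where $s(b)\le\min(1,Cd^2)$. If $d^2=|t|$, the integrand vanishes for $s\le d^2$ and is at most $\cC_s(0)\le C/s$. If $d=|x|$, a summation by parts in $q$ gives
$$d\,\Big|\sum_qa_qe^{-a_qs}\cos(2\pi q\cdot x)\Big|\le C\sum_{q\in\Z^2}(1+|q|)e^{-cs|q|^2}\le Cs^{-3/2},$$
so that $|\cC_s|\le Cs^{-1/2}/d$. In both cases the integral is bounded.

Property (d) comes from the factor $(s-|t|)_+$. For the last claim, extend $X$ to $x\in\T$ by the same covariance formula. The covariances converge by dominated convergence, and (b) gives tightness.
\end{proof}

For $r_1<r_2$, let $\Theta$ be the supremum of $|(X_r-X_{r_1})(z')-(X_r-X_{r_1})(z)|$ over $r\in[r_1,r_2]$ and over the $z'$ within distance $\varrho$ of a given point $z$. By (b), Dudley's entropy bound, the Borell--TIS inequality \cite{AT} and L\'evy's maximal inequality in $r$,
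\begin{equation}\label{osc}
\PP[\Theta>y\,\varrho\,e^{r_2}]\le Ce^{-cy^2},\qquad y\ge0.
\end{equation}

\subsection{First moment estimates}

Let $B$ be a standard Brownian motion. Since $\gamma^2/2=4$, Girsanov's theorem gives, for a set $\Gamma$ of paths on $[0,j]$,
\begin{equation}\label{gir}
\PP[S(z)\in\Gamma]=e^{-4j}\,\EE[e^{\gamma B_j};\,B\in\Gamma].
\end{equation}
We use the following ballot estimate. For $x,y\ge0$ and $w\in\R$,
\begin{equation}\label{ballot}
\PP\Big[\min_{[0,t/3]}B\ge-x,\ \min_{[2t/3,t]}B\ge w,\ B_t\le w+y\Big]\le\frac{C(1+x)(1+y)^2}{(1+t)^{3/2}}.
\end{equation}
Indeed, the first third of the path stays above $-x$, and the last third, read backwards from $B_t$, stays above $-y$. Given these two pieces, the middle increment must lie in an interval of length $y$. These three constraints cost $Cx/\sqrt t$, $Cy/\sqrt t$ and $Cy/\sqrt t$.

Fix $C_0\ge1$ such that $1/n\le C_0e^{-T}$. For $j\le T$ let
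$$O_j(z)=\sup\big\{|X_r(z')-X_r(z)|:\ r\le j,\ d(z,z')\le C_0e^{-j}\big\}.$$
We write $\Gamma^v$ for the set of paths within uniform distance $v$ of $\Gamma$.

\begin{lemma}\label{Lfirst}
For every closed set $\Gamma$ of paths on $[0,j]$ and every $u\ge0$,
\begin{align}
\PP[S(z)\in\Gamma,\ O_j(z)\ge u]&\le Ce^{-cu^2}\sum_{v\ge1}e^{-cv^2}\,\PP[S(z)\in\Gamma^v],\label{decouple}\\
\PP[\exists z\in K:\ S(z)\in\Gamma]&\le C\sum_{v\ge1}e^{-cv^2}\,\EE[e^{\gamma B_j};\,B\in\Gamma^v].\label{many}
\end{align}
\end{lemma}

\begin{proof}
For (\ref{decouple}) we may assume $u\ge1$. For $l\ge0$ let $I_l=[j-l-1,j-l]\cap[0,j]$, and let $\Theta_l$ be the variable $\Theta$ for this interval and $\varrho=C_0e^{-j}$. Then $O_j\le\sum_l\Theta_l$. So $O_j\ge u$ implies one of the events $\mathcal A_l=\{\Theta_l\ge ue^{-l/2}/3\}$, and $\PP[\mathcal A_l]\le C\exp(-cu^2e^l)$ by (\ref{osc}).

Let $\Xi_l$ be the range of $S(z)$ on $I_l$; it has a Gaussian tail. Replace the increments of $S(z)$ on $I_l$ by an independent copy. The new path has the law of $S(z)$ and is independent of $(\Theta_l,\Xi_l)$. With conditional probability at least $1/2$ it stays within $\Xi_l+C$ of the old path. Therefore
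$$\PP[S(z)\in\Gamma,\ \mathcal A_l]\le2\sum_{v\ge1}\PP[\mathcal A_l,\ \Xi_l+C\ge v-1]\ \PP[S(z)\in\Gamma^v].$$
We bound the first factor by the Cauchy--Schwarz inequality and sum over $l$. This gives (\ref{decouple}).

For (\ref{many}), cover $K$ by $Ce^{4j}$ balls of radius $e^{-j}$. If a point of the ball with centre $z$ has its path in $\Gamma$, and $u\le O_j(z)<u+1$, then $S(z)\in\Gamma^{u+1}$. Apply (\ref{decouple}) and (\ref{gir}), and sum over the balls and the integers $u$.
\end{proof}

\subsection{The path of a high point}

For $A\ge1$, let $\cT_A$ be the set of paths that satisfy
$$S_r\ge-A\ \text{ on }[0,T],\qquad S_r\ge\ell-A\ \text{ on }[T/2,T],\qquad S_T\le\ell+A .$$
By (\ref{gir}) and (\ref{ballot}),
\begin{equation}\label{onept}
\PP[S(z)\in\cT_A]\le Ce^{CA}e^{-4T}.
\end{equation}

\begin{lemma}\label{Lloc}
For $A\ge1$ and $h\ge0$,
\begin{align}
\PP\Big[\inf_{r\le T,\ z\in K}S_r(z)<-A\Big]&\le CAe^{-\gamma A},\label{barrier}\\
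\PP\Big[\max_KX_T\ge m^\circ+h\Big]&\le Ce^{-h/2}.\label{tail}
\end{align}
Moreover, for all $\kappa,\varepsilon>0$ there is $A$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. If $z'\in K$ and $X_T(z')\ge m^\circ-\kappa$, then every lattice point $z$ with $d(z,z')\le1/n$ satisfies $S(z)\in\cT_A$ and $S_{T/2}(z)\le T^{2/3}$.
\end{lemma}

\begin{proof}
In each use of (\ref{many}) we condition on the increments of $B$ in a unit interval $[j-1,j]$, and we call $\Xi$ the range of $B$ there. Factors bounded by $e^{C(v+\Xi)}$ are absorbed by the weights $e^{-cv^2}$ and by the Gaussian tail of $\Xi$. We do not write them.

Let $\Gamma$ be the set of paths on $[0,j]$ that stay above $-A$ until $j-1$ and reach $-A$ in $[j-1,j]$. If $B\in\Gamma^v$, then $B\ge-A-v$ on $[0,j-1]$, and both $B_{j-1}$ and $B_j$ are at most $-A+v+\Xi$. By (\ref{ballot}), the bound (\ref{many}) is $CAe^{-\gamma A}j^{-3/2}$. Summing over unit intervals that cover $[0,T]$ gives (\ref{barrier}).

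Now let $A$ and $L$ be integers with $A\le L\le\ell+A$, let $h\ge-\kappa$, and let $j\in\{T,T-1,\dots\}$ with $j>T/2$. Consider the event that some $z\in K$ satisfies
$$S\ge-A\text{ on }[0,T],\quad S\ge\ell-L-1\text{ on }[T/2,T],\quad\min_{[j-1,j]}S\le\ell-L,\quad S_T\le\ell-h .$$
For $B$ in the corresponding set $\Gamma^v$, both $B_{j-1}$ and $B_j$ are at most $\ell-L+v+\Xi$. By (\ref{ballot}), the constraints on $[0,j-1]$ cost $CAT^{-3/2}$ if $j\ge4T/5$. For smaller $j$ we use only the barrier at $-A$, and they cost $CA(\ell+A)^2T^{-3/2}$. The constraints on $[j,T]$ cost $C_\kappa L^2(1+T-j)^{-3/2}$.

If $j\ge4T/5$ and $T-j\le L^{10}$, we drop the constraints after $j$ and apply (\ref{many}) at the scale $j$. The weight $e^{\gamma B_j}$ is then $T^{3/2}e^{-\gamma L}$, and the bound is $CAe^{-\gamma L}$. For the other $j$ we apply (\ref{many}) at the scale $T$, where the weight is $T^{3/2}e^{-\gamma h}$. The sum over $j$ is at most
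$$C_\kappa A\Big[L^{10}e^{-\gamma L}+e^{-\gamma h}L^2\big(L^{-5}+(\ell+A)^2T^{-1/2}\big)\Big].$$
We sum over $L$ and add (\ref{barrier}). The probability that some $z\in K$ has $S_T\le\ell-h$, together with $\min_{[0,T]}S<-A$ or $\min_{[T/2,T]}S\le\ell-A$, is at most
$$C_\kappa A\Big[e^{-A}+e^{-\gamma h}\big(A^{-2}+(\ell+A)^5T^{-1/2}\big)\Big].$$
The choice $h=A$ gives (\ref{tail}). The choice $h=-\kappa$ shows that, outside an event of probability $C_\kappa/A+o(1)$, all the points $z'$ of the statement have their path in $\cT_A$.

It remains to pass to lattice points, of which there are $Ce^{4T}$. By (\ref{decouple}) and (\ref{onept}), the probability that a lattice point within $1/n$ of such a $z'$ has $O_T\ge A'$ is at most
$$Ce^{4T}\sum_{u\ge A'}\sum_{v\ge1}e^{-cu^2-cv^2}\,\PP[S(z)\in\cT_{A+u+v+1}]\le C_Ae^{-cA'^2}.$$
Otherwise its path is in $\cT_{A+A'}$. Finally, by (\ref{gir}), the mean number of lattice points with a path in $\cT_{A+A'}$ and $S_{T/2}>T^{2/3}$ is $O(T^{3/2}\exp(-T^{1/3}))$.
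\end{proof}

\subsection{Second moment estimates}

For fixed $z$, the process
$$F_k^A(z)=(S_k(z)+A)\,e^{4k-\gamma S_k(z)}\ \mathbf 1\Big\{\min_{r\le k}S_r(z)\ge-A\Big\}$$
is a non-negative martingale in $k$, with mean $A$.

\begin{lemma}\label{Lsecond}
Let $z,z'\in K$ and $b=\min(T,\log_+(1/d(z,z')))$. Then
\begin{align}
\PP[S(z)\in\cT_A,\ S(z')\in\cT_A]&\le C_A\,e^{-8T+4b}\,\big(1+b\wedge(T-b)\big)^{-3/2},\label{two}\\
\EE[F_k^A(z)F_k^A(z')]&\le C_A\,e^{4(b\wedge k)}\,(1+b\wedge k)^{-3/2}.\label{twoF}
\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_r(z-z')$. After the scale $b$, the increments of $X(z)$ and $X(z')$ can be represented as
$$\sqrt{1-|\rho|}\,dB^1+\sqrt{|\rho|}\,dB^0,\qquad \sqrt{1-|\rho|}\,dB^2+\mathrm{sgn}(\rho)\sqrt{|\rho|}\,dB^0,$$
where $B^0,B^1,B^2$ are independent Brownian motions, independent of $\cF_b$. Let $\Xi$ be the larger of the sup norms of the two integrals with respect to $B^0$. By Lemma \ref{Lcov}(c), $\Xi$ has a uniform Gaussian tail.

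Given $\cF_b$ and $B^0$, the two paths are independent. In either path, replace $B^0$ by an independent copy. The result is a Brownian motion with drift $\gamma$, independent of $B^0$. With conditional probability at least $1/2$ it stays within $a=\Xi+C$ of the original path. So the conditional probability that the original path meets the constraints of $\cT_A$ after $b$ is at most twice the probability that the new one meets those of $\cT_{A+a}$.

Put $\ell_b=0$ if $b<T/2$, and $\ell_b=\ell$ otherwise. The last third of $[b,T]$ lies in $[T/2,T]$. By (\ref{gir}) and (\ref{ballot}), for a path at $y\ge\ell_b-A$ at the scale $b$, this conditional probability is at most $C_Ae^{Ca}e^{-4(T-b)}\psi(y)$, where
$$\psi(y)=(1+A+y-\ell_b)\,e^{\gamma(\ell-y)}\,(1+T-b)^{-3/2}.$$
We average over $B^0$, use $2\psi(y)\psi(y')\le\psi(y)^2+\psi(y')^2$, and apply (\ref{gir}) on $[0,b]$. The left-hand side of (\ref{two}) is at most
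$$C_Ae^{-8T+4b}\ \EE\big[e^{\gamma B_b}\psi(B_b)^2;\ B\text{ respects both barriers up to }b\big].$$

If $b<T/2$, then $\psi(y)\le C(1+A+y)e^{-\gamma y}$, and the expectation is at most $C_A(1+b)^{-3/2}$ by (\ref{ballot}). If $b\ge T/2$, then
$$e^{\gamma y}\psi(y)^2=T^{3/2}(1+T-b)^{-3}\times(1+A+y-\ell)^2e^{-\gamma(y-\ell)} .$$
The second factor is bounded by $C_A$, which is enough for $b<3T/4$. For $b\ge3T/4$, its expectation on the barrier event is at most $C_AT^{-3/2}$ by (\ref{ballot}). This proves (\ref{two}).

For (\ref{twoF}), replace $b$ by $b\wedge k$ and argue in the same way. By the martingale property, the conditional mean of $F^A_k$ given $\cF_b$ and $B^0$ is at most $2e^{\gamma a}(y+A+a)e^{4b-\gamma y}$. It is zero if the barrier is crossed before $b$. The resulting bound is $Ce^{4b}\,\EE[(1+A+B_b)^2e^{-\gamma B_b};\ \min_{[0,b]}B\ge-A]$, and (\ref{ballot}) concludes.
\end{proof}

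There are at most $Ce^{8T-4j}$ pairs of lattice points of $K$ with $j\le b<j+1$. By (\ref{two}), the mean number of such pairs with both paths in $\cT_A$ is at most
\begin{equation}\label{pairs}
C_A\big(1+j\wedge(T-j)\big)^{-3/2}.
\end{equation}
The sum of (\ref{pairs}) over $\log R-C\le j\le T-\log R+C$ is $O((\log R)^{-1/2})$. With Lemma \ref{Lloc}, this proves Theorem \ref{Tmax}(iii) and (iv), for any choice of $m_n=m^\circ+O(1)$.

We also need a lower bound. Fix $h\ge0$, and count the lattice points of $K$ with a path in $\cT_{h+1}$ and $S_T\le\ell-h$. The second moment of this number is bounded, by (\ref{pairs}). To bound its mean from below, use (\ref{gir}) and restrict $B_{T/2}$ to $[\sqrt T,2\sqrt T]$. By the reflection principle, the first half of the path contributes a density at least $c/T$, and the second half a probability at least $c/T$. The Brownian probability is thus at least $cT^{-3/2}$, and the mean is bounded below. By the Cauchy--Schwarz inequality,
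\begin{equation}\label{lower}
\liminf_n\PP\Big[\max_KX_T\ge m^\circ+h\Big]>0 .
\end{equation}

\subsection{Construction of the critical chaos}\label{Achaos}

We prove Theorem \ref{Tmax}(i), following the scheme of \cite{DRSV,Lac}. Here $n=\infty$. The pairs with $j\le b<j+1$ and $|t-t'|\le\epsilon$ have volume at most $Ce^{-4j}\min(1,\epsilon e^{2j})$. Put
$$\varpi(\epsilon)=\sum_{j\ge0}(1+j)^{-3/2}\min(1,\epsilon e^{2j}).$$
This function is bounded and tends to $0$ with $\epsilon$.

By (\ref{twoF}), the measure-valued martingale $Z_k^A=F_k^A\,dz$ is bounded in $L^2$ on $K$. It converges almost surely to a measure $Z^A$ of mean $A\,dz$, weakly and on each given box. Fatou's lemma gives $\EE[Z^A\otimes Z^A(|t-t'|<\epsilon)]\le C_A\varpi(\epsilon)$. So $Z^A$ charges no set $\{t\}\times\T$.

The positive martingale $M_k=e^{4k-\gamma S_k}dz$ tends to $0$ almost surely. Indeed, by (\ref{gir}), its mean mass on the event $\{\inf S\ge-A\}$ is at most $C\,\PP[\min_{[0,k]}B\ge-A]$, and by (\ref{barrier}) these events exhaust the probability space. On $\{\inf S\ge-A\}$, the measure in Theorem \ref{Tmax}(i) is $Z^A_k-AM_k$. Hence $Z$ exists and equals $Z^A$ on this event. Since $Z^A$ increases with $A$, we always have $Z\ge Z^A$.

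The same construction for the field $(X_{k+r}-X_k)_{r\ge0}$ gives a measure $Z^{(k)}$ independent of $\cF_k$. Since $M$ tends to $0$,
\begin{equation}\label{star}
Z=e^{4k-\gamma S_k}\,Z^{(k)}.
\end{equation}
The event that $Z$ charges a given box is therefore a tail event. It has positive probability because $Z\ge Z^A$, so it is almost sure. Translation invariance is inherited from $X$.

\subsection{Convergence of the maxima}

We prove Theorem \ref{Tmax}(ii). By stationarity we may assume that the boxes $K_i$ lie in $[0,t_*]\times\T$. For $\mathbf h=(h_i)$ and $y\ge0$ put
$$\Phi_n(\mathbf h)=\PP\Big[\max_{K_i}X_T\le m^\circ+h_i\ \ \forall i\Big],\qquad
\Psi(y,\mathbf h)=\EE\exp\Big(-y\sum_ie^{-\gamma h_i}Z(K_i)\Big).$$
Let $\kappa=\max_i|h_i|$.

\subsubsection*{Blocks}

Let $n'=\lfloor n^{1/4}\rfloor$. A \emph{block} $Q$ is the translate of $[0,n'^2/N)\times\{0,1/n,\dots,(n'-1)/n\}^2$ by a lattice point $z_Q$. Its volume is $|Q|=(n'/n)^4$. Choose disjoint blocks that fill each $K_i$, except for a layer of vanishing volume along its boundary. By Lemma \ref{Lloc} and (\ref{onept}), with high probability $X_T<m^\circ-\kappa$ in these layers.

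By (\ref{osc}), outside an event of probability $Cn^4\exp(-cn^{1/4})$,
\begin{equation}\label{flat}
|S_r(z)-S_r(z_Q)|\le n^{-1/8}\quad\text{for all blocks }Q,\ z\in Q,\ r\le T/2 .
\end{equation}
This exceptional event contributes $o(1)$ to all the counts below. For $z\in Q$ and $r\ge T/2$ let
$$\hat S_r(z)=S_{T/2}(z_Q)+S_r(z)-S_{T/2}(z).$$
For a block $Q\subset K_i$ write $h=h_i$, and let $\xi_Q$ be the indicator that the following conditions hold.
\begin{enumerate}
\item $S_r(z_Q)\ge-A$ for $r\le T/2$.
\item $S_{T/2}(z_Q)+h\le T^{3/4}$, and $\inf_Q\hat S_T+h\le\ell$.
\item Some lattice point $z\in Q$ has $\hat S_r(z)+h\ge\ell-A$ on $[T/2,T]$ and $\hat S_T(z)+h\le\ell+A$.
\end{enumerate}

Under (\ref{flat}), $\xi_Q=1$ implies that $\sup_QX_T\ge m^\circ+h-n^{-1/8}$, and that a lattice point of $Q$ has its path in $\cT_{A+\kappa+1}$. In particular $\EE\sum_Q\xi_Q\le C_A$, by (\ref{onept}). Conversely, assume (\ref{flat}) and the event of Lemma \ref{Lloc} with the constant $A-\kappa-1$. Then $\sup_QX_T>m^\circ+h+n^{-1/8}$ implies $\xi_Q=1$. Hence, for every $\eta>0$,
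\begin{equation}\label{sandwich}
\Phi_n(\mathbf h-\eta)-o(1)\le\PP\Big[\sum_Q\xi_Q=0\Big]\le\Phi_n(\mathbf h+\eta)+\varepsilon_A+o(1),
\end{equation}
where $\varepsilon_A\to0$ as $A\to\infty$, and $\mathbf h\pm\eta=(h_i\pm\eta)_i$.

\subsubsection*{Conditional means}

Given $\cF_{T/2}$, conditions 2 and 3 have probability $f(S_{T/2}(z_Q)+h)$. By stationarity the function $f$ depends only on $n$ and $A$. It vanishes outside $[\ell-A,T^{3/4}]$. We shall not need to compute it.

Fix $k$, and let $\pi_Q=\EE[\xi_Q\mid\cF_k]$. A Brownian motion with drift $\gamma$, killed at $0$, has the transition density
$$\mathsf q_t(y,y')=\sqrt{\frac2{\pi t}}\;e^{\gamma(y'-y)-4t}\,e^{-(y^2+y'^2)/2t}\,\sinh\frac{yy'}t .$$
Therefore
$$\pi_Q=\mathbf 1\Big\{\min_{r\le k}S_r(z_Q)\ge-A\Big\}\int\mathsf q_{T/2-k}\big(S_k(z_Q)+A,\ y'-h\big)\,f(y'-A)\,dy' .$$
Since $\ell\to\infty$, we have, uniformly for $0\le y\le T^{1/8}$ and $\ell\le y'\le T^{3/4}+A$,
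$$\mathsf q_{T/2-k}(y,y'-h)=(1+o(1))\;y\,e^{4k-\gamma y}\,e^{-\gamma h}\;e^{\gamma}\,\mathsf q_{T/2}(1,y').$$
Put $c_{n,A}=|Q|^{-1}e^\gamma\int\mathsf q_{T/2}(1,y')f(y'-A)\,dy'$. This number depends only on $n$ and $A$. On the event $\{\sup_KS_k+A\le T^{1/8}\}$, which has high probability, we get uniformly in $Q$
\begin{equation}\label{piQ}
\pi_Q=(1+o(1))\;c_{n,A}\,e^{-\gamma h}\,|Q|\,F_k^A(z_Q).
\end{equation}

By the last claim of Lemma \ref{Lcov}, the sums $\sum_{Q\subset K_i}|Q|F_k^A(z_Q)$ converge jointly in law to $Z_k^A(K_i)$. The indicator in $F_k^A$ causes no difficulty, because in the limit $\min_{r\le k}S_r(z)\ne-A$ for almost every $z$. These limits are not identically zero, and $\EE\sum_Q\pi_Q\le C_A$. So $c_{n,A}$ is bounded in $n$.

\subsubsection*{Poisson approximation}

Write $Q\approx Q'$ if the time intervals of the two blocks are less than $s(k)$ apart. By Lemma \ref{Lcov}(d), given $\cF_k$, each $\xi_Q$ is independent of the family of the $\xi_{Q'}$ with $Q'\not\approx Q$. For indicators with this property, the Chen--Stein bound \cite[Theorem 1]{AGG} reads
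$$\Big|\PP\Big[\sum_Q\xi_Q=0\ \Big|\ \cF_k\Big]-e^{-\sum_Q\pi_Q}\Big|\le\sum_{Q\approx Q'}\pi_Q\pi_{Q'}+\sum_{Q\approx Q',\ Q\ne Q'}\EE[\xi_Q\xi_{Q'}\mid\cF_k].$$
On the event where (\ref{piQ}) holds, the first sum has mean at most $C_A\varpi(2s(k))+o(1)$, by (\ref{twoF}).

The mean of the second sum is bounded, up to $o(1)$, by the mean number of pairs of lattice points that have their paths in $\cT_{A+\kappa+1}$, lie in different blocks, and are at most $2s(k)$ apart in time. Among the pairs counted in (\ref{pairs}), the restriction on times keeps a fraction at most $Cs(k)e^{2j}$. Lying in different blocks forces each point to be within $e^{-j}$ of the boundary of its block, which keeps a fraction at most $Cn^{3/4}e^{-j}$. The mean is thus at most
$$C_A\sum_{j\le T}\big(1+j\wedge(T-j)\big)^{-3/2}\min\big(1,\ s(k)e^{2j},\ n^{3/4}e^{-j}\big)+o(1)\le C_A\varpi(s(k))+o(1).$$

We let $n\to\infty$ and then $k\to\infty$. Since $c_{n,A}$ is bounded and $Z_k^A(K_i)\to Z^A(K_i)$,
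$$\PP\Big[\sum_Q\xi_Q=0\Big]-\EE\exp\Big(-c_{n,A}\sum_ie^{-\gamma h_i}Z^A(K_i)\Big)\longrightarrow0 .$$
By (\ref{barrier}), replacing $Z^A$ by $Z$ costs at most $CAe^{-\gamma A}$. Shifting $\mathbf h$ by $\eta$ changes $\Psi$ by at most $\gamma\eta$, whatever its first argument. With (\ref{sandwich}), we conclude that
\begin{equation}\label{almost}
\lim_{A\to\infty}\limsup_{n\to\infty}\big|\Phi_n(\mathbf h)-\Psi(c_{n,A},\mathbf h)\big|=0
\end{equation}
for every family of boxes and levels.

\subsubsection*{The centring}

Consider the single box $[0,1]\times\T$ and a large fixed level $h_0$. By (\ref{tail}) and (\ref{lower}), $\Phi_n(h_0)$ stays in a compact subset of $(0,1)$. The map $y\mapsto\Psi(y,h_0)$ is a decreasing homeomorphism from $[0,\infty]$ onto $[0,1]$. So the equation $\Psi(c_n,h_0)=\Phi_n(h_0)$ defines numbers $c_n$ bounded away from $0$ and $\infty$.

By (\ref{almost}) for this box, $\lim_A\limsup_n|c_{n,A}-c_n|=0$. Using (\ref{almost}) again, $\Phi_n(\mathbf h)-\Psi(c_n,\mathbf h)\to0$ for every family. By monotonicity, this convergence is uniform for bounded $\mathbf h$. The choice $m_n=m^\circ+\gamma^{-1}\log c_n$ gives (ii). Since $T=\log n+O(1)$, the proof of Theorem \ref{Tmax} is complete. \qed

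\subsection{Synchrony}

We prove Theorem \ref{Tsync}. Here $n=\infty$, $K=[0,1]\times\T$, and $k$ is a large integer.

With high probability as $k\to\infty$, some point $z$ of $[0,1/2]\times\T$ has $S_k(z)\le k^{2/3}$. Indeed, by (\ref{gir}), the mean $Z_k^A$-mass of $\{S_k>k^{2/3}\}$ is at most $\EE[B_k+A;\,B_k>k^{2/3}]$, which tends to $0$. On the other hand, the total mass of this box has a positive limit outside an event of probability $CAe^{-\gamma A}$.

With high probability, also, $X_k$ varies by at most $k^{2/3}$ between any two points of $K$ at distance at most $3ke^{-k}$. To see this, put $k'=k-\log(3k)$ and apply (\ref{osc}) to $X_{k'}$. The remainder $X_k-X_{k'}$ has variance $\log(3k)$, and (\ref{osc}) controls its oscillation on balls of radius $e^{-k}$. A union bound leaves a probability at most $Ce^{4k}\exp(-ck^{4/3}/\log k)$.

On these two events we can choose, in an $\cF_k$-measurable way, two boxes in $K$ on which $S_k\le2k^{2/3}$. The first one, $Q_1$, has sides $e^{-2k},e^{-k},e^{-k}$. The second one, $Q_2$, is its translate by $s(k)+e^{-2k}$ in time and by $ke^{-k}$ in one direction of space.

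Given $\cF_k$, the masses $Z^{(k)}(Q_1)$ and $Z^{(k)}(Q_2)$ are independent, by Lemma \ref{Lcov}(d). As in section \ref{Achaos}, each one dominates its truncated version with $A=1$, which has mean $e^{-4k}$. The proof of (\ref{twoF}) applies to the field $X_{k+r}-X_k$ with $b$ replaced by $b-k$, and bounds the second moment of this truncated mass by $Ce^{-8k}$. By the Paley--Zygmund inequality and (\ref{star}), there is $c_0>0$, independent of $k$, such that with probability at least $c_0$
$$Z(Q_i)\ge\tfrac12\exp(-2\gamma k^{2/3}),\qquad i=1,2.$$

Choose $M$ such that, with probability at least $1-c_0/2$, we have $w_0\ge-M$ on $K$ and $\int_{t\le1}e^{\beta w_0}dZ\le M$. This integral is almost surely finite, since it is the conditional mean of a Poisson count that is finite by section \ref{Sthin}.

Let $z_1\in Q_1$ and $z_2\in Q_2$. Then $0<t_2-t_1\le Ce^{-2k}$ and $|x_2-x_1|\ge(k-1)e^{-k}$. Hence $p_{t_2-t_1}(x_2-x_1)\le Ce^{2k-ck^2}\le1$, and $H(t_2-t_1,x_2,x_1)\ge-C$. Recall that $H\le C$ everywhere. By (\ref{lik}), on an event of probability at least $c_0/2$, the conditional probability that the first spike is in $Q_1$ and the second in $Q_2$ is at least
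$$c\,Z(Q_1)\,Z(Q_2)\ \ge\ \tfrac c4\exp(-4\gamma k^{2/3}).$$
It remains to choose $k=\frac12\log(1/\delta)+O(1)$ such that $Ce^{-2k}<\delta$. \qed

\end{document}
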